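# Dimensionality reduction for the curvature of convex hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature of a point in a dataset is the probability that it maximizes a random linear functional. Approximate archetypal analysis selects candidate vertices by curvature, but does so after compressing the data. We ask how many dimensions are needed to retain curvature. We prove that a Gaussian projection of $N$ points to $O(\varepsilon^{-2}\log N)$ dimensions preserves, up to $\varepsilon$, the curvature of every point in each of the $2^N$ subsets. No assumption on the data is needed, and this dimension is optimal even among nonlinear maps. The result also holds when the error is measured in $\ell_p$ for any fixed $p>1$, but fails for $p=1$. In that case the optimal dimension for one dataset and a data-independent linear map is of order $\varepsilon^{-2}\log^2N$, while $O(\varepsilon^{-2}\log^5N)$ dimensions suffice for all subsets.

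## 1. Introduction

Archetypal analysis [7] summarizes a dataset $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$ by a polytope with few vertices inside its convex hull. To accelerate it, Han, Osting, Wang and Xu [11] replace $X$ by a low-rank approximation and then build the archetypes only from points of large *curvature*
$$
\kappa_i(X)=\mathbb P\big[\langle g,x_i\rangle\ge\langle g,x_j\rangle\text{ for all }j\big],\qquad g\sim\mathcal N(0,I_d).\tag{1.1}
$$
Their guarantee [11, Theorem 5.1] depends on how many points carry most of the curvature. Since the selection acts on compressed data, the curvature it sees is that of the compressed data. Its relation to $\kappa(X)$ is not examined there. This suggests a question:

*How far can the dimension of a dataset be reduced without changing its curvature?*

It is natural to ask this for all subsets $X_S$ at once. Curvature changes when points are removed, and pruning or clustering produces subsets that depend on the compressed data.

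The Johnson–Lindenstrauss lemma [12] does not directly answer the question. Distorting the distances of three collinear points by $1+\varepsilon$ can already create curvature of order $\sqrt\varepsilon$. Moreover, $\kappa_i(X_S)$ depends on all the points in $S$, and the projection may collapse most of their affine span.

Nevertheless, the Johnson–Lindenstrauss dimension is enough. For an $m\times d$ Gaussian matrix $G$, we show that with high probability
$$
\max_{|S|\ge2}\ \max_{i\in S}\ \left|\frac1{\log\kappa_i(GX_S)}-\frac1{\log\kappa_i(X_S)}\right|\ \lesssim\ \sqrt{\frac{\log N}{m}},\tag{1.2}
$$
where $1/\log0=0$. This inequality controls large curvatures additively and small curvatures multiplicatively.

### 1.1 Related work

Random linear functionals were used to find extreme points in [8]. Graham and Oberman [10] bounded the Hausdorff error of an approximate convex hull by the curvature it omits. The works [2, 21] study when vertices or convex hull membership survive a random projection, under margin assumptions. Magen [15] showed that $O(\varepsilon^{-2}\log N)$ dimensions preserve the angles of all triangles, which is the case $|S|=3$ of our question. His results for $k$-point subsets use a dimension proportional to $k$.

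Klartag and Regev [13], strengthening a lemma of Raz [19], proved that a random subspace samples a fixed subset of the sphere accurately. Such results treat one set at a time, and their failure probabilities do not permit a union bound over $2^N$ sets.

The best bound for all subsets that we can extract from earlier work comes from Gaussian comparison. By [5], changing the entries of an $N\times N$ correlation matrix by at most $\Delta$ changes orthant probabilities by $O(\sqrt\Delta\log N)$. This gives additive error $\varepsilon$ in dimension $O(\varepsilon^{-4}\log^5N)$. The square root of $\Delta$ is necessary already for two variables, and the bound says nothing about curvatures of size $1/N$ in polylogarithmic dimension. See [6] for recent work on Gaussian approximation, and [3] for the law of the maximizer under conditions on the correlations.

Our proof borrows the rescaling step of algorithms for linear feasibility [4, 9, 17] and uses it to estimate Gaussian integrals.

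### 1.2 Contributions of this paper

- We prove (1.2). For every fixed $1<p\le\infty$, it follows that $O(\varepsilon^{-2}\log N)$ dimensions preserve the curvature vector of every subset up to $\varepsilon$ in $\ell_p$. No map, linear or not, achieves a smaller order.
- We show that $O(\varepsilon^{-2}\log^5N)$ dimensions give error $\varepsilon$ in $\ell_1$ on every subset, and relative error $\varepsilon$ for every curvature of size at least $1/N$.
- For a single dataset and error $\varepsilon$ in $\ell_1$, we show that the optimal dimension of a data-independent linear map is of order $\varepsilon^{-2}\log^2N$.

We do not know the optimal power of the logarithm in the second item; see Remarks 4.1 and 5.1.

### 1.3 Outline

Section 2 collects facts about curvature and cones. Section 3 proves (1.2), and Section 4 gives lower bounds. Section 5 treats the $\ell_1$ error for one dataset. Section 6 applies the results to vertex selection.

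### 1.4 Notation

A dataset has $N\ge2$ distinct columns, and $X_S$ consists of the columns indexed by $S\subseteq[N]$. The matrix $G\in\mathbb R^{m\times d}$ has independent $\mathcal N(0,1/m)$ entries. We write $\gamma$ for the standard Gaussian measure, $\varphi$ for its density, and $\|\cdot\|$ for the Euclidean or operator norm. On $[0,1/2]$ we set
$$
\psi(\kappa)=\frac1{\log(1/\kappa)},\qquad\psi(0)=0.
$$
For a symmetric matrix $F$ and a subspace $H$, let $\|F\|_H=\sup\{|z^TFz|:z\in H,\ \|z\|\le1\}$. Then $|y^TFz|\le\|F\|_H\|y\|\|z\|$ for $y,z\in H$. The inner product of matrices is $\langle F,M\rangle=\operatorname{tr}(F^TM)$. The constants $c,C,C_0,\dots$ and those implicit in $\lesssim$ are positive and absolute.

## 2. Curvature and the Gaussian measure of cones

The curvature $\kappa_i(X)$ is the Gaussian measure of the normal cone
$$
V_i=\{v:\langle v,x_i-x_j\rangle\ge0\text{ for all }j\}.
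$$
These cones overlap in null sets, so $\kappa(X)$ is a probability vector with entries at most $1/2$. For three points whose angle at $x_i$ is $\theta$,
$$
\kappa_i=\frac{\pi-\theta}{2\pi}.\tag{2.1}
$$
In general, $\kappa_i$ is the orthant probability of a centered Gaussian vector whose covariance is the Gram matrix of the vectors $x_i-x_j$, $j\ne i$. It is continuous in this matrix wherever the diagonal is positive, since the boundary of the orthant then has probability zero.

**Remark 2.1.** The truncated SVD need not preserve curvature. Take the $N=2n$ points $\pm t_je_j$, with $t_1>\dots>t_n$ close to $1$. Their curvature is nearly uniform, whereas after truncation to rank $m$ it is supported on $2m$ points. A small $\ell_1$ error therefore requires $m$ close to $N/2$.

Let $u_1,\dots,u_n\in\mathbb R^d$ be linearly independent, with $n\ge1$. Define
$$
P=\{x:\langle u_j,x\rangle\ge0,\ j\in[n]\},\qquad L=\log\frac1{\gamma(P)},\qquad\mu=\mathbb E_Px,\qquad M=\mathbb E_Pxx^T-I,\tag{2.2}
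$$
where $\mathbb E_P$ is expectation under $\gamma$ conditioned on $P$. We have $\log2\le L<\infty$. Conditioning on a cone does not change the law of $\|x\|$, so $\operatorname{tr}M=0$.

By Jensen's inequality, $\mathbb E_Ph\le L+\log\int e^h\,d\gamma$. Apply this with $h=\langle\mu,x\rangle$, and with $h=\|\Pi x\|^2/4$ for an orthogonal projection $\Pi$. We obtain
$$
\|\mu\|^2\le2L,\qquad\mathbb E_P\|\Pi x\|^2\le4L+2\operatorname{rank}\Pi.\tag{2.3}
$$

Let $\sigma_j$ be the measure on the facet $P\cap u_j^\perp$ with density $\varphi/(\|u_j\|\gamma(P))$ with respect to surface measure. For Lipschitz $h$, the divergence theorem gives
$$
\mathbb E_P\big[h(x)x-\nabla h(x)\big]=\sum_ju_j\int h\,d\sigma_j.\tag{2.4}
$$
The next lemma is a form of Plackett's identity [18].

**Lemma 2.1.** *Let $y_j=\int x\,d\sigma_j$. There is a symmetric matrix $K$, nonnegative off the diagonal, such that*
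$$
y_j=\sum_lK_{jl}u_l,\qquad M=\sum_ju_jy_j^T=\sum_{j,l}K_{jl}u_ju_l^T.
$$

*Proof.* Applying (2.4) to the coordinate functions gives $M=\sum_ju_jy_j^T$. The $j$-th facet is a cone in $u_j^\perp$ whose inner normals are the projections of the $u_l$, $l\ne j$, onto $u_j^\perp$. Apply (2.4) to this cone with $h=1$. It shows that $y_j$ is a nonnegative combination of these projections; when $n=1$, we simply have $y_1=0$. Each projection equals $u_l$ plus a multiple of $u_j$, which gives $K$. Since $M$ is symmetric and the $u_j$ are independent, $K$ is symmetric. ∎

## 3. Dimensionality reduction for all subsets

We first identify a deterministic property of a linear map that implies (1.2), and then verify it for $G$.

**Definition 3.1.** A subspace is *$k$-sparse* if it is spanned by at most $k$ differences $x_i-x_j$. Let $0<\beta\le1/4$, $A\in\mathbb R^{m\times d}$ and $E=A^TA-I$. We call $A$ *$\beta$-regular for $X$* if the following hold for every integer $1\le k\le1/\beta$ and every $k$-sparse subspace $H$:

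- **(R1)** $\|E\|_H\le\beta\sqrt k$.
- **(R2)** $H$ lies in a $3k$-sparse subspace $V$ such that $\|E\|_{(V+U)\cap V^\perp}\le\beta$ for every $2$-sparse $U$.

Condition (R1) is a restricted isometry property. Condition (R2) says that, after a small enlargement of $H$, any two further directions are distorted by only $\beta$.

**Theorem 3.1.** *Suppose the columns of $X$ are affinely independent and $A$ is $\beta$-regular for $X$. Then, for all $S\subseteq[N]$ with $|S|\ge2$ and all $i\in S$,*
$$
\big|\psi(\kappa_i(AX_S))-\psi(\kappa_i(X_S))\big|\lesssim\beta.
$$

We will interpolate between $I$ and $A^TA$. The derivative of the log-curvature is then an inner product with the matrix $M$ of (2.2). Since $E$ is controlled only on sparse subspaces, we must express $M$ through sparse directions with small total weight. The coefficients in Lemma 2.1 can be exponentially large in $L$ when the cone is narrow, so we first isolate the narrow directions.

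**Lemma 3.1.** *For the cone (2.2), there are $J\subseteq[n]$ with $|J|\le3L$ and $v\in\mathbb R^d$ with $\|v\|\le8\sqrt L$ such that, for $W=\operatorname{span}\{u_l:l\in J\}$,*
$$
\langle u_j,v\rangle>0\quad\text{and}\quad\langle u_j,v\rangle\ge\operatorname{dist}(u_j,W)\qquad\text{for all }j\in[n].\tag{3.1}
$$

*Proof.* We repeatedly stretch the cone along a normal, as in [17]. Start with $T=I$ and $J=\emptyset$. The cone $TP$ has unit inner normals $w_j=T^{-T}u_j/\|T^{-T}u_j\|$. Let $\mu_T=\mathbb E_{TP}x$. While some $j$ satisfies $\langle w_j,\mu_T\rangle<1/5$, add $j$ to $J$ and replace $T$ by $(I+w_jw_j^T)T$.

We have $\langle w_j,x\rangle\ge0$ on $TP$, and $e^{-3s^2/2}\ge1-5s/4$ for $s\ge0$. A change of variables therefore gives
$$
\frac{\gamma\big((I+w_jw_j^T)TP\big)}{\gamma(TP)}=2\,\mathbb E_{TP}\,e^{-3\langle w_j,x\rangle^2/2}\ge2\Big(1-\frac14\Big)=\frac32.
$$
Hence the process stops after at most $L/\log(3/2)\le3L$ steps.

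Each step multiplies $T^{-T}$ on the left by $I-w_jw_j^T/2$. By induction, $\|T^{-1}\|\le1$, and $T^{-T}u-u$ lies in the current $W$ for every $u$. At termination, put $v=5T^{-1}\mu_T$. Then
$$
\langle u_j,v\rangle=5\langle T^{-T}u_j,\mu_T\rangle\ge\|T^{-T}u_j\|,
$$
and the right side is positive and at least $\operatorname{dist}(u_j,W)$. Finally, $\gamma(TP)\ge\gamma(P)$ and (2.3) give $\|v\|\le5\sqrt{2L}$. ∎

The next estimate depends on neither the dimension nor the number of facets.

**Lemma 3.2.** *Let $W$ be a subspace with $\dim W\le18L$, and let $v$ satisfy $\|v\|\le8\sqrt L$ and (3.1). Let $Q$ be the orthogonal projection onto $W^\perp$. Suppose $F$ is symmetric and*
$$
\|F\|_{W+\operatorname{span}\{u_j\}}\le a,\qquad\|F\|_{\operatorname{span}\{Qu_j,Qu_l\}}\le b\qquad\text{for all }j,l\in[n].
$$
*Then $|\langle F,M\rangle|\lesssim aL^{3/2}+bL^2$.*

*Proof.* Rescale the normals so that $\langle u_j,v\rangle=1$. Then $\|Qu_j\|\le1$ by (3.1). Put $\Pi=I-Q$. By (2.3),
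$$
\mathbb E_P\|\Pi x\|^2\lesssim L,\qquad\mathbb E_P\langle x,v\rangle^2\lesssim L^2.\tag{3.2}
$$
Taking the inner product of (2.4) with $v$ gives
$$
\sum_j\int h\,d\sigma_j=\mathbb E_P\big[h\langle x,v\rangle-\langle\nabla h,v\rangle\big].
$$
Use this with $h=\|\Pi x\|$ and with $h=|\langle x,v\rangle|$. By (3.2) and the Cauchy–Schwarz inequality,
$$
\sum_j\|\Pi y_j\|\lesssim L^{3/2},\qquad\sum_j|\langle y_j,v\rangle|\lesssim L^2.\tag{3.3}
$$

We split $\langle F,M\rangle=\langle F,\Pi M\Pi\rangle+2\langle F,QM\Pi\rangle+\langle F,QMQ\rangle$. The first two terms satisfy
$$
|\langle F,\Pi M\Pi\rangle|\le a\big(\mathbb E_P\|\Pi x\|^2+\dim W\big)\lesssim aL,
$$
$$
|\langle F,QM\Pi\rangle|\le\sum_j\big|(Qu_j)^TF\,\Pi y_j\big|\le a\sum_j\|\Pi y_j\|\lesssim aL^{3/2}.
$$
In the second line we used that $Qu_j$ and $\Pi y_j$ both lie in $W+\operatorname{span}\{u_j\}$.

For the third term, our normalization shows that the row sums of $K$ are $c_j:=\sum_lK_{jl}=\langle y_j,v\rangle$. Lemma 2.1 can thus be rewritten as
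$$
M=\sum_jc_ju_ju_j^T-\sum_{j<l}K_{jl}(u_j-u_l)(u_j-u_l)^T.\tag{3.4}
$$
Since $\operatorname{tr}M=0$, we have $|\operatorname{tr}(QMQ)|=|\operatorname{tr}(\Pi M\Pi)|\lesssim L$. Multiply (3.4) by $Q$ on both sides and take traces. By (3.3),
$$
\sum_{j<l}K_{jl}\|Q(u_j-u_l)\|^2=\sum_jc_j\|Qu_j\|^2-\operatorname{tr}(QMQ)\lesssim L^2.
$$
Every term on the left is nonnegative. Therefore
$$
|\langle F,QMQ\rangle|\le b\sum_j|c_j|+b\sum_{j<l}K_{jl}\|Q(u_j-u_l)\|^2\lesssim bL^2.\qquad∎
$$

*Proof of Theorem 3.1.* Let $z_j=x_i-x_j$ for $j\in S\setminus\{i\}$. These vectors are linearly independent. For $0\le t<1$, the matrix $\Sigma_t=I+tE$ is positive definite. Consider the cone (2.2) with normals $u_j=\Sigma_t^{1/2}z_j$, and denote its parameters by $L(t)$ and $M_t$.

The number $e^{-L(t)}$ is the measure of the fixed cone $\{y:\langle z_j,y\rangle\ge0\text{ for all }j\}$ under $\mathcal N(0,\Sigma_t)$. It equals $\kappa_i(X_S)$ at $t=0$. It tends to $\kappa_i(AX_S)$ as $t\to1$, since $Az_j\ne0$ by (R1). Differentiating the Gaussian density gives
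$$
L'(t)=-\tfrac12\langle F_t,M_t\rangle,\qquad F_t=\Sigma_t^{-1/2}E\,\Sigma_t^{-1/2}.\tag{3.5}
$$

Fix $t$ such that $L=L(t)\le1/(18\beta)$. Put $k=\lceil3L\rceil$ and $\alpha=\beta\sqrt{3k+2}$. Then $3k+2\le18L\le1/\beta$, and so $\alpha^2\le\beta\le1/4$.

Take $J$ and $v$ from Lemma 3.1. Apply (R2) to $\operatorname{span}\{z_j:j\in J\}$ to obtain $V$, and set $W=\Sigma_t^{1/2}V$. Enlarging the subspace preserves (3.1), and $\dim W\le18L$. It remains to find the constants $a$ and $b$ of Lemma 3.2.

Let $H=V+\operatorname{span}\{z_j,z_l\}$. By (R1), $\|E\|_H\le\alpha$. For $z\in H$ and $w=\Sigma_t^{1/2}z$, we have
$$
w^TF_tw=z^TEz,\qquad\|w\|^2\ge\|z\|^2/2.
$$
Thus we may take $a=2\alpha\lesssim\beta\sqrt L$.

Now let $w\in\operatorname{span}\{Qu_j,Qu_l\}$. Then $w=\Sigma_t^{1/2}z$ for some $z\in H$ that satisfies $z^T\Sigma_ty=0$ for all $y\in V$. Write $z=z'+z''$ with $z'\in V$ and $z''\in H\cap V^\perp$. Taking $y=z'$ gives $\|z'\|^2=-t\,z^TEz'$, so $\|z'\|\le\alpha\|z\|$. By (R2),
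$$
|z^TEz|\le|(z'')^TEz''|+|(z')^TE(z+z'')|\le(\beta+2\alpha^2)\|z\|^2\le6\beta\|w\|^2.
$$
Thus we may take $b=6\beta$.

Lemma 3.2 and (3.5) now give $|L'|\lesssim\beta L^2$. In other words, $|(1/L)'|\lesssim\beta$ wherever $1/L\ge18\beta$. The function $\max\{1/L(t),18\beta\}$ is therefore $C\beta$-Lipschitz on $[0,1)$. Letting $t\to1$ proves the theorem. ∎

We now turn to Gaussian matrices. For a fixed subspace $H$ of dimension at most $k$ and $0<\tau\le1$,
$$
\mathbb P\big[\|G^TG-I\|_H>\tau\big]\le2\cdot9^k\,e^{-\tau^2m/32}.\tag{3.6}
$$
This follows from the standard $1/4$-net argument [20, Chapter 4] and the bound $\mathbb P[|\chi_m^2/m-1|>s]\le2e^{-ms^2/8}$ for $0<s\le1$.

**Lemma 3.3.** *Let $0<\delta<1$. If $C_0$ is a sufficiently large absolute constant and $\beta=C_0\sqrt{\log(N/\delta)/m}\le1/4$, then $G$ is $\beta$-regular for $X$ with probability at least $1-\delta$.*

*Proof.* Put $\lambda=162N^6e^{-\beta^2m/32}$, and choose $C_0$ so that $\lambda\le\delta/4$. There are at most $N^{2k}$ subspaces that are $k$-sparse. By (3.6), condition (R1) fails for a given $k$ with probability at most $\lambda^k$.

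Suppose (R2) fails for a $k$-sparse subspace $H_0$. We can then successively choose $2$-sparse subspaces $U_1,\dots,U_k$ such that, with $H_r=H_{r-1}+U_r$,
$$
\|G^TG-I\|_{H_r\cap H_{r-1}^\perp}>\beta\qquad(r=1,\dots,k).
$$
This is possible because each $H_{r-1}$ is $3k$-sparse and contains $H_0$.

For a fixed chain, the spaces $H_r\cap H_{r-1}^\perp$ are mutually orthogonal and have dimension at most two. The $k$ events are therefore independent, and each has probability at most $162e^{-\beta^2m/32}$. There are at most $N^{6k}$ chains, so (R2) fails for this $k$ with probability at most $\lambda^k$. Finally, $2\sum_{k\ge1}\lambda^k\le\delta$. ∎

Combining Theorem 3.1 with Lemma 3.3 gives our main result.

**Theorem 3.2.** *Let $X$ be any dataset, let $0<\delta<1$, and put $\beta_0=\sqrt{\log(N/\delta)/m}$. With probability at least $1-\delta$, the following hold simultaneously for all $S\subseteq[N]$ with $|S|\ge2$. Write $\kappa=\kappa(X_S)$ and $\tilde\kappa=\kappa(GX_S)$.*

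*(i) For every $i\in S$, we have $|\psi(\tilde\kappa_i)-\psi(\kappa_i)|\lesssim\beta_0$.*

*(ii) If $L_i:=\log(1/\max\{\kappa_i,\tilde\kappa_i\})\le c/\beta_0$, then $|\log(\tilde\kappa_i/\kappa_i)|\lesssim\beta_0L_i^2$.*

*(iii) For $1<p\le\infty$ with conjugate exponent $p'$,*
$$
\|\tilde\kappa-\kappa\|_p\lesssim(p')^2\beta_0,\qquad\|\tilde\kappa-\kappa\|_1\lesssim\beta_0\log^2N.
$$

*Proof.* If $C_0\beta_0>1/4$, then (i) is trivial because $\psi\le1/\log2$. Otherwise, for affinely independent data, it follows from Theorem 3.1 and Lemma 3.3.

For general data, replace $x_i$ by $(x_i,e_i/n)\in\mathbb R^{d+N}$, and extend $G$ by $N$ independent Gaussian columns. For each $n$, the perturbed data are affinely independent and satisfy (i) with probability at least $1-\delta$. Hence, with probability at least $1-\delta$, they satisfy (i) for infinitely many $n$. The columns of $GX$ are almost surely distinct, so (i) passes to the limit by continuity of curvature.

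For (ii), let $\bar L_i=\log(1/\min\{\kappa_i,\tilde\kappa_i\})$. Part (i) says that $1/L_i-1/\bar L_i\le C\beta_0$. If $L_i\le1/(2C\beta_0)$, then $\bar L_i\le2L_i$, and so $\bar L_i-L_i\le2C\beta_0L_i^2$.

For (iii), discard the indices at which both curvatures vanish. For the others,
$$
|\tilde\kappa_i-\kappa_i|\lesssim\beta_0L_i^2e^{-L_i}\le(p')^2\beta_0\,e^{-L_i/p}.
$$
The first inequality follows from (ii) when $L_i\le c/\beta_0$, and from $|\tilde\kappa_i-\kappa_i|\le e^{-L_i}$ otherwise. Since $\sum_ie^{-L_i}\le2$, the $\ell_p$ bound follows. For the $\ell_1$ bound, take $p'=1+\log N$ and use $\|\cdot\|_1\le N^{1/p'}\|\cdot\|_p$. ∎

**Remark 3.1.** Applying the theorem to a set $\{0,\pm u_1,\dots,\pm u_N\}$ gives a statement about orthant probabilities. Every centered Gaussian vector in $\mathbb R^N$ with positive variances can be replaced by one whose covariance has rank $O(\varepsilon^{-2}\log N)$. Under this replacement, every event that prescribes the signs of some coordinates keeps its probability up to $\varepsilon$.

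## 4. Lower bounds

The dimension $\varepsilon^{-2}\log N$ is already forced by three-point subsets. We use the following consequence of a theorem of Alon and Klartag [1, Corollary 2.1]; see also [14]. Let $n^{-0.49}\le\tau\le0.1$. If every $n$ points in the unit ball of $\mathbb R^n$ can be mapped to $\mathbb R^m$ with additive error at most $\tau$ in all squared distances, then $m\gtrsim\tau^{-2}\log n$.

**Theorem 4.1.** *Let $N^{-0.49}\le\varepsilon\le10^{-3}$. There is a dataset $X$ of $N$ points with the following property. If a dataset $Y\in\mathbb R^{m\times N}$ satisfies $\|\kappa(Y_S)-\kappa(X_S)\|_\infty\le\varepsilon$ for all $|S|=3$, then $m\gtrsim\varepsilon^{-2}\log N$.*

*Proof.* Suppose every dataset of $N$ points admits such a $Y$ in $\mathbb R^m$. Let $n=N-2$, and let $a_1,\dots,a_n$ lie in the unit ball of $\mathbb R^n$. Form a dataset from the origin and the unit vectors
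$$
x_*=(0,1),\qquad x_i=\big(a_i,\sqrt{1-\|a_i\|^2}\big).
$$
If some of these coincide, merge them and add arbitrary points to restore the size $N$.

Translate $Y$ so that the origin corresponds to the origin. Let $w_*,w_1,\dots,w_n$ be the images of the unit vectors, normalized to length one. By (2.1), their pairwise angles, and hence their inner products, differ from the original ones by at most $2\pi\varepsilon$.

Put $b_i=w_i-\langle w_i,w_*\rangle w_*$. For all $i,j$,
$$
\langle b_i,b_j\rangle=\langle w_i,w_j\rangle-\langle w_i,w_*\rangle\langle w_j,w_*\rangle
$$
is within $6\pi\varepsilon$ of $\langle a_i,a_j\rangle$. The map $a_i\mapsto b_i$ thus changes squared distances by at most $24\pi\varepsilon$. The quoted result with $\tau=100\varepsilon$ completes the proof. ∎

Next we show that the factor $L_i^2$ in Theorem 3.2(ii) cannot be lowered below $L_i^{3/2}$.

**Theorem 4.2.** *Let $N\ge C$, let $2\le k\le\log_2N$ be an integer, and let $m\ge Ck\log N$. Take $X=[0,e_1,\dots,e_{N-1}]$. With probability at least $1/2$, there is a subset in which the origin has curvature $\kappa=2^{-k}$ and its image under $G$ has curvature $\tilde\kappa$ satisfying*
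$$
\log(\tilde\kappa/\kappa)\gtrsim k^{3/2}\sqrt{\frac{\log N}m}.
$$

*Proof.* By (3.6) and a union bound, with probability at least $3/4$ the Gram matrix of any $k$ columns of $G$ has the form $I+\Delta$ with $\|\Delta\|\le C_1\sqrt{k\log N/m}\le1/2$.

Divide the columns into $k$ blocks of size at least $\sqrt N$. From each block in turn, choose a column with the largest inner product with the sum $s$ of the earlier choices. Given the earlier blocks, these inner products are independent $\mathcal N(0,\|s\|^2/m)$ variables. For large $N$, their maximum is at least $\|s\|\sqrt{\log N/(2m)}$ except with probability $1/(4k)$. On the event of the first paragraph, $\|s\|^2\ge r/2$ after $r$ choices. Hence, with probability at least $1/2$, the Gram matrix $\Gamma=I+\Delta$ of the chosen columns obeys the norm bound above and
$$
\sum_{j\ne l}\Delta_{jl}\gtrsim k^{3/2}\sqrt{\log N/m}.
$$

Take the subset formed by the origin and the chosen points, and let $P=[0,\infty)^k$. Then
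$$
\tilde\kappa/\kappa=(\det\Gamma)^{-1/2}\,\mathbb E_P\exp\big(\tfrac12x^T(I-\Gamma^{-1})x\big).
$$
We have $\log\det\Gamma\le\operatorname{tr}\Delta$ and $I-\Gamma^{-1}\succeq\Delta-2\|\Delta\|^2I$. Also $\mathbb E_Px_j^2=1$, and $\mathbb E_Px_jx_l=2/\pi$ for $j\ne l$. Jensen's inequality gives
$$
\log(\tilde\kappa/\kappa)\ge\frac1\pi\sum_{j\ne l}\Delta_{jl}-k\|\Delta\|^2.
$$
For large $C$, the last term is at most half of the first. ∎

**Remark 4.1.** The optimal exponent of $L_i$ in Theorem 3.2(ii) therefore lies between $3/2$ and $2$. For curvatures near $1/N$, these endpoints correspond to the dimensions $\varepsilon^{-2}\log^4N$ and $\varepsilon^{-2}\log^5N$. We leave this gap open.

## 5. Total variation for a single dataset

The $\ell_1$ error is twice the total variation distance between the laws of the maximizer. It needs more than the Johnson–Lindenstrauss dimension even when $S=[N]$ is fixed. The upper bound below adapts the hypercontractive method of [13]. The test statistic in the lower bound comes from Raz's communication protocol [19], as described in [13, Section 4].

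**Theorem 5.1.** *(i) For every dataset $X$, with $\kappa=\kappa(X)$,*
$$
\mathbb E\|\kappa(GX)-\kappa\|_1\lesssim\frac1{\sqrt m}\sum_i\kappa_i\log\frac1{\kappa_i}\le\frac{\log N}{\sqrt m}.
$$

*(ii) Let $N\ge C$, and let $d$ be sufficiently large in terms of $N$ and $m$. For every random nonzero matrix $A\in\mathbb R^{m\times d}$, there is a fixed dataset $X\in\mathbb R^{d\times N}$ with*
$$
\mathbb E\|\kappa(AX)-\kappa(X)\|_1\gtrsim\min\Big\{1,\frac{\log N}{\sqrt m}\Big\}.
$$

*Proof.* (i) Let $y,y'$ be independent and uniform on $\mathbb S^{m-1}$, and put $\rho=\langle y,y'\rangle$. We have $\tilde\kappa_i:=\kappa_i(GX)=\mathbb P_y[G^Ty\in V_i]$. Given $y,y'$, the vectors $\sqrt mG^Ty$ and $\sqrt mG^Ty'$ are standard Gaussians with correlation $\rho$. Thus $\mathbb E\tilde\kappa_i=\kappa_i$ and $\mathbb E\tilde\kappa_i^2=\mathbb Es(\rho)$, where $s(\rho)$ is the probability that two such vectors both lie in $V_i$.

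If $\kappa_i=0$, then $\tilde\kappa_i=0$ almost surely. Otherwise put $L=\log(1/\kappa_i)$. The Hermite expansion gives $s(\rho)=\kappa_i^2+\sum_{k\ge1}w_k\rho^k$ with $w_k\ge0$. Gaussian hypercontractivity [16] gives
$$
s(r)\le\kappa_i^{2/(1+r)}\le\kappa_i^2e^{2rL}\qquad(0\le r\le1).
$$
Take $r=\max\{|\rho|,1/(2L)\}$. Since $\mathbb E\rho=0$,
$$
\operatorname{Var}\tilde\kappa_i\le\mathbb E\sum_{k\ge2}w_k|\rho|^k\le\mathbb E\big[(\rho/r)^2s(r)\big]\le4e\,\kappa_i^2L^2\,\mathbb E\big[\rho^2e^{2L|\rho|}\big].
$$
The variable $\sqrt m\rho$ is subgaussian with an absolute constant. Hence $\operatorname{Var}\tilde\kappa_i\lesssim\kappa_i^2L^2/m$ when $L\le\sqrt m$. When $L>\sqrt m$, we use $\mathbb E|\tilde\kappa_i-\kappa_i|\le2\kappa_i$. In both cases $\mathbb E|\tilde\kappa_i-\kappa_i|\lesssim\kappa_iL/\sqrt m$, and summing over $i$ proves (i).

(ii) By averaging, it suffices to fix $A$ and let the columns of $X$ be independent standard Gaussians. Let $\Pi$ project onto an $m$-dimensional subspace containing the row space of $A$. Let $h$ equal $0$ to the left of $[m-4\sqrt m,m+4\sqrt m]$, equal $1$ to its right, and interpolate linearly. We test both curvature vectors against the weights $h(\|\Pi x_i\|^2)\in[0,1]$.

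For a fixed unit vector $v$, the column maximizing $\langle v,\cdot\rangle$ has the law of $g+(Z-\langle g,v\rangle)v$. Here $g$ is standard Gaussian and $Z$ is an independent maximum of $N$ standard normal variables. The directions that define $\kappa(AX)$ lie in the range of $\Pi$. Therefore
$$
\mathbb E\sum_ih(\|\Pi x_i\|^2)\,\kappa_i(AX)=\mathbb Eh(Z^2+\chi),
$$
where $\chi\sim\chi^2_{m-1}$ is independent of $Z$. The directions that define $\kappa(X)$ are uniform, so $\mathbb E\|\Pi v\|^2=m/d$. As $d\to\infty$, uniformly in $A$,
$$
\mathbb E\sum_ih(\|\Pi x_i\|^2)\,\kappa_i(X)\longrightarrow\mathbb Eh(\xi^2+\chi),
$$
where $\xi$ is standard normal and independent of $\chi$.

With $\Phi$ the normal distribution function,
$$
\mathbb P[|Z|\le t]=\Phi(t)^N-\Phi(-t)^N\le\Phi(t)-\Phi(-t).
$$
We may thus couple $Z$ and $\xi$, independently of $\chi$, so that $Z^2\ge\xi^2$. For large $N$, we have $Z^2-\xi^2\ge\log N$ with probability at least $1/2$. By Chebyshev's inequality, $|\xi^2+\chi-m|\le3\sqrt m$ with probability at least $7/9$. Both events hold with probability at least $1/4$. Since $h$ is nondecreasing,
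$$
\mathbb Eh(Z^2+\chi)-\mathbb Eh(\xi^2+\chi)\ge\frac{\min\{\log N,\sqrt m\}}{32\sqrt m}.\qquad∎
$$

**Remark 5.1.** For $\ell_1$ error $\varepsilon$ on all subsets, the optimal dimension of a data-independent linear map lies between the orders $\varepsilon^{-2}\log^2N$ and $\varepsilon^{-2}\log^5N$.

## 6. Vertex selection in reduced dimension

We return to the setting of [11]. The following procedure applies the selection rule of [11, Algorithm 3] after a Gaussian projection.

> **Algorithm 1: Vertex selection after projection**
>
> **Input:** dataset $X$, dimension $m$, number of directions $R$, accuracy $0<\eta<1/5$.
>
> 1. Compute $GX$.
> 2. Choose $S\subseteq[N]$ with $|S|\ge2$, by any rule that may depend on $GX$.
> 3. Draw $R$ independent Gaussian directions in $\mathbb R^m$, and record the maximizer in $GX_S$ for each.
> 4. Return a smallest $T\subseteq S$ that accounts for at least $(1-3\eta)R$ of the records.

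Its guarantee can be stated entirely in terms of the original data.

**Theorem 6.1.** *Let $q$ be the least number of points of $S$ whose curvatures in $X_S$ sum to at least $1-\eta$. Suppose*
$$
m\ge C\eta^{-2}\log^4N\,\log(N/\delta),\qquad R\ge C\eta^{-2}q\log(N/\delta).
$$
*Then, with probability at least $1-2\delta$,*
$$
|T|\le q\qquad\text{and}\qquad\sum_{i\in S\setminus T}\kappa_i(X_S)\le5\eta.
$$

*Proof.* By Theorem 3.2(iii), with probability at least $1-\delta$ we have $\|\kappa(GX_S)-\kappa(X_S)\|_1\le\eta$, however $S$ is chosen.

Condition on $G$ and $S$. There are at most $(N+1)^q$ subsets of $S$ of size at most $q$. By Hoeffding's inequality, with probability at least $1-\delta$, the empirical frequency of each of them is within $\eta$ of its total curvature in $GX_S$. It is then within $2\eta$ of its total curvature in $X_S$.

The set defining $q$ thus has frequency at least $1-3\eta$, which gives $|T|\le q$. Applying the same estimate to $T$ shows that its total curvature in $X_S$ is at least $1-5\eta$. ∎

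**Remark 6.1.** If $S$ is fixed in advance, Theorem 5.1(i) and Markov's inequality show that $m\ge C(\eta\delta)^{-2}\log^2N$ suffices. In either case the omitted curvature is measured in the original space, so the Hausdorff bound of [10] applies there under its own hypotheses. No assumption on the singular values of $X$ is needed.
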